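\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pdev}{P_{\mathrm{dev}}}

\title{A Short Proof of a Corrected Concentration Inequality\\
for the OFDM-based Random Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive random access benefits from averaging over time slots. Wunder,
Flinth and Gro\ss\ stated that the energy of a $k$-sparse vector, measured on
$m$ random subcarriers in one pilot slot and $t-1$ data slots, has relative
error above $\epsilon$ with probability at most $L/(\epsilon^2tm)$, where
$L=32\log(2mk^2)+1$. For independent, centered, unimodular modulation of the
entries, we show by a short second-moment computation that the bound holds with
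$2+k/t$ in place of $L$, and with $2$ if the pilot slot is modulated too. This
proves their inequality for $k\le(L-2)t$, which includes the parameter values
they use. A restriction is unavoidable: we give counterexamples for all
$k\ge160(L+2)t$. If one symbol modulates a whole block of entries, the center of
concentration must be changed, and the same proof then applies.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) receivers for massive random access rely on a few
subcarriers to represent the energy of a sparse signal. For a randomly
subsampled and normalized FFT matrix $A\in\mathbb{C}^{m\times n}$ and a fixed
$k$-sparse $x$, the classical bounds control $\|Ax\|^2$ up to a relative error
of order $\sqrt{k/m}$ \cite[Ch.~12]{FR}. The main theorem of Wunder, Flinth and
Gro\ss\ \cite[Thm.~1]{WFG21} asserts a gain from using $t$ slots. With $D_0=I_n$
and random unitary diagonal matrices $D_1,\dots,D_{t-1}$, it reads
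\begin{equation}
\Prob\Bigg(\bigg|\frac1t\sum_{i\in[t]}\|AD_ix\|^2-\|x\|^2\bigg|
>\epsilon\|x\|^2\Bigg)\le\frac{L}{\epsilon^2tm},
\label{eq:WFG}
\end{equation}
where $L:=32\log(2mk^2)+1$, and $k=k_sk_u$ for $k_u$ users with $k_s$ channel
taps each.

The paper \cite{WFG21} prints no proof of \eqref{eq:WFG}. The closest published
argument for this channel that we know of is in its journal sequel
\cite{WFG23}. There the matrix is fixed first and the data are handled by the
Hanson--Wright inequality \cite[Lemma~8]{WFG23}. The matrix is then controlled
through a tail bound for its mutual coherence \cite[Thm.~7]{WFG23}. That route
gives exponential tails for a fixed matrix, which \eqref{eq:WFG} does not
require and which we do not recover.

Our proof fixes the data first. By Parseval's identity, the error in
\eqref{eq:WFG} is then a sample mean from a population of mean zero, which gives
the factor $1/m$. On a single subcarrier the slots are independent, which gives
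the factor $1/t$. We need no coherence estimate, no union bound and no tail
inequality other than Markov's.

The computation also shows that \eqref{eq:WFG} is \emph{not true in the
generality in which it is printed}, because the unmodulated pilot slot
contributes a term $k/t$. For independent centered diagonal entries we prove
\eqref{eq:WFG}, with the numerator $2+k/t$, when $k\le(L-2)t$, and we refute it
when $k\ge160(L+2)t$. We do not locate the threshold within this constant-factor
gap. The missed detection and collision theorems of \cite{WFG21} are not
re-examined here.

The ingredients are classical. Flattening a spectrum by random signs is the idea
of Ailon and Chazelle \cite{AC}, averaging periodograms goes back to Bartlett
\cite{Bartlett}, and the variance of a sample drawn without replacement is
textbook material. The closest calculation is that of Choromanski, Rowland and
Weller \cite[Thm.~3.3]{CRW}, who found the exact mean squared error of one
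subsampled, randomly signed Hadamard-type transform. It corresponds to a single
data slot and no pilot. Our counterexample is the Dirac comb, the usual extremal
signal in Fourier sampling \cite{DS,CRT}.

\textit{Notations}. We write $[n]=\{0,\dots,n-1\}$, and $\log$ is the natural
logarithm. The average of a function $g$ on $[n]$ is
$\av{g}=\frac1n\sum_{b\in[n]}g(b)$. For $x\in\mathbb{C}^n$ with entries $(x)_p$
we put $\hat x(b)=\sum_{p\in[n]}(x)_pe^{-\imath2\pi bp/n}$, so that Parseval's
identity reads $\av{|\hat x|^2}=\|x\|^2$.

\section{System Model}
\label{sec:system}

We consider one sub-channel. It occupies a set $\mathcal{B}\subset[n]$ of
$m\ge1$ subcarriers, drawn uniformly among all sets of this size and kept for
all $t\ge1$ slots. The matrix $A$ consists of the corresponding rows of the
unitary FFT matrix, multiplied by $\sqrt{n/m}$:
\[
\textbf{Measurement:}\qquad
\|Ax\|^2=\frac1m\sum_{b\in\mathcal{B}}|\hat x(b)|^2 .
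\]
In slot $i$ the vector $x$ of stacked channels is multiplied by $D_i$, where
\[
\textbf{Pilot:}\quad D_0=I_n,\qquad\qquad
\textbf{Data:}\quad D_i=\operatorname{diag}(d_i),\quad 0<i<t .
\]
The statement \cite[Thm.~1]{WFG21} leaves the law of the $D_i$ unspecified. We
assume throughout that the symbols $(d_i)_p$ are independent of each other and
of $\mathcal{B}$, with
\[
|(d_i)_p|=1,\qquad \E(d_i)_p=0 .
\]
This covers equiprobable binary and QPSK symbols as well as uniform phases, and
it is the assumption made on the symbols in \cite{WFG23}. In the multipath model
of \cite{WFG21}, the $s$ taps of a user share one symbol, so that
$D_i=\operatorname{diag}(d_i)\otimes I_s$. We treat this variant in
Section~\ref{sec:blocks}.

\section{Performance analysis}

\subsection{Figures of merit}

The measured energy and its deviation probability are
\[
S:=\frac1t\sum_{i\in[t]}\|AD_ix\|^2,\qquad
\Pdev(\epsilon):=\Prob\big(\,|S-\|x\|^2|>\epsilon\|x\|^2\big).
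\]
The probability is over both subcarriers and data. The case $x=0$ is trivial, so
by homogeneity we take $\|x\|=1$ in all proofs.

\subsection{Concentration analysis}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:system}, let $x$ be fixed with
$|\supp(x)|\le k$. Then for every $\epsilon>0$:
\begin{equation}
\Pdev(\epsilon)\le\frac{2+k/t}{\epsilon^2tm}.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:WFG} holds whenever $k\le(L-2)t$. If $D_0$ is instead a
further independent data matrix, then $\Pdev(\epsilon)\le2/(\epsilon^2tm)$ for
every $x$, and \eqref{eq:WFG} holds for all $k$, $m$ and $t$.
\end{theorem}

\begin{proof}
Put $f_i=|\widehat{D_ix}|^2-1$ and $f=\sum_{i\in[t]}f_i$, so that
$S-1=\frac1{tm}\sum_{b\in\mathcal{B}}f(b)$.

\emph{Subcarriers.} Fix the data. By Parseval each $f_i$ sums to zero over
$[n]$, hence $\sum_{b\ne b'}f(b)f(b')=-\sum_bf(b)^2\le0$. The set $\mathcal{B}$
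contains each subcarrier with probability $m/n$, and each pair of subcarriers
with the same probability $\rho$. Therefore
\begin{equation}
\E_{\mathcal{B}}\Big(\sum_{b\in\mathcal{B}}f(b)\Big)^2
=\frac mn\sum_bf(b)^2+\rho\sum_{b\ne b'}f(b)f(b')\le m\av{f^2}.
\label{eq:sub}
\end{equation}

\emph{Data.} Fix $b$ and a data slot $i$, and let
$c_p=(x)_pe^{-\imath2\pi bp/n}$. Then
\[
f_i(b)=\Big|\sum_pc_p(d_i)_p\Big|^2-\sum_p|c_p|^2
=\sum_{p<q}2\operatorname{Re}\big(c_p\overline{c_q}\,(d_i)_p\overline{(d_i)_q}\big).
\]
The terms of the last sum are centered. They are also orthogonal: of two
distinct terms, the first contains a symbol that is absent from the second, and
averaging over that symbol gives zero. Hence
\begin{equation}
\E f_i(b)=0,\qquad
\E f_i(b)^2\le4\sum_{p<q}|c_p|^2|c_q|^2\le2\Big(\sum_p|c_p|^2\Big)^2 .
\label{eq:data}
\end{equation}
Since $\sum_p|c_p|^2=1$ and the slots are independent,
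$\E f(b)^2\le f_0(b)^2+2(t-1)$. With \eqref{eq:sub} this gives
\begin{equation}
\E(S-1)^2\le\frac{\av{f_0^2}+2(t-1)}{t^2m}.
\label{eq:mse}
\end{equation}

\emph{Pilot.} By Cauchy--Schwarz $|\hat x|^2\le k$, so
$\av{f_0^2}=\av{|\hat x|^4}-1\le k\av{|\hat x|^2}=k$. If $D_0$ is a data matrix,
then \eqref{eq:mse} holds conditionally on $D_0$, and $\E\av{f_0^2}\le2$ by
\eqref{eq:data}. In both cases, Markov's inequality for $(S-1)^2$ finishes the
proof.
\end{proof}

Sparsity thus enters through the pilot slot alone. This has two consequences for
a random $x$ that is independent of $\mathcal{B}$ and the data. First,
\eqref{eq:main} is affine in $k$. Conditioning on $x$ therefore extends it to
the statistical support condition $\E|\supp(x)|\le k$ mentioned in \cite{WFG21}.

Second, suppose that the law of $x$ is invariant under sign changes of the
entries, as it is for independent centered Gaussian taps. Then $x$ has the law
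of $Dx'$, where $x'$ is a copy of $x$ and $D$ is a diagonal matrix of
independent uniform signs. Fix $x'$ and average \eqref{eq:mse} over $D$, using
$\E\av{f_0^2}\le2$ from \eqref{eq:data}. This yields
$\Pdev(\epsilon)\le2/(\epsilon^2tm)$ with $D_0=I_n$ and with no condition on the
support.

\subsection{Pilot slot analysis}

The proof of the concentration bound is complete. We now show that, for fixed
$x$, its term $k/t$ is necessary up to a constant factor.

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:system}, for all integers $k,m,t\ge1$ there are
a dimension $n$, a $k$-sparse $x\in\mathbb{C}^n$ and an $\epsilon>0$ with
\[
\Pdev(\epsilon)>\frac{k/(160t)-2}{\epsilon^2tm}.
\]
In particular, \eqref{eq:WFG} has a counterexample whenever $k\ge160(L+2)t$.
\end{theorem}

\begin{proof}
We may assume $k\ge320$, since otherwise the right-hand side is negative. Let
$n\ge m$ be a multiple of $k$. Let $x$ equal $k^{-1/2}$ on the multiples of
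$n/k$ and zero elsewhere. Then $|\hat x(b)|^2$ equals $k$ if $k$ divides $b$,
and zero otherwise. Let $N$ count the multiples of $k$ in $\mathcal{B}$, and put
$\mu=m/k$ and $Y=N-\mu$. Since $\|Ax\|^2=N/\mu$, we have
\[
\mu t(S-1)=Y+\mu R,\qquad R:=\sum_{0<i<t}\big(\|AD_ix\|^2-1\big).
\]
Applying \eqref{eq:sub} and \eqref{eq:data} with $f_0$ left out gives
$\E R^2\le2t/m$.

We claim that for large $n$ there is an $a>0$ with
\begin{equation}
a^2\,\Prob(|Y|\ge a)>\mu/40 .
\label{eq:anti}
\end{equation}
As $n\to\infty$, the law of $N$ on $\{0,\dots,m\}$ tends to the binomial law
with parameters $m$ and $1/k$. So it suffices to verify the strict inequality
\eqref{eq:anti} for that law. If $\mu\le1/2$, take $a=1/2$ and use
$\Prob(N\ge1)\ge1-e^{-\mu}\ge\mu/2$. If $\mu>1/2$, then
$\sigma^2:=\E Y^2=\mu(1-1/k)\ge0.99\mu$ and
$\E Y^4\le3\sigma^4+\sigma^2\le5.1\sigma^4$. The Paley--Zygmund inequality
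states that $\Prob(Z\ge\theta\E Z)\ge(1-\theta)^2(\E Z)^2/\E Z^2$ for $Z\ge0$
with $0<\E Z^2<\infty$ and $0<\theta<1$. Taking $Z=Y^2$, $\theta=1/3$ and
$a^2=\sigma^2/3$, we get $\Prob(|Y|\ge a)\ge1/12$. As $\sigma^2/36>\mu/40$, the
claim follows.

Now set $\epsilon=a/(2\mu t)$. By \eqref{eq:anti} and Markov's inequality,
\[
\Pdev(\epsilon)\ge\Prob(|Y|\ge a)-\Prob(|\mu R|\ge a/2)
>\frac{\mu}{a^2}\Big(\frac1{40}-\frac{8t}{k}\Big).
\]
Multiplying by $\epsilon^2tm=a^2k/(4\mu t)$ gives the assertion.
\end{proof}

Since $L$ is logarithmic in $k$ and $m$, counterexamples exist for every $t$.
They occur even with many more subcarriers than non-zero entries, for instance
with $m=k^2$ and $k$ large.

\subsection{Multipath analysis}
\label{sec:blocks}

Finally, let $n=us$ and $D_i=\operatorname{diag}(d_i)\otimes I_s$ for $0<i<t$,
with symbols as in Section~\ref{sec:system}. Write $x=\sum_{p\in[u]}x_p$, where
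$x_p\in\mathbb{C}^n$ agrees with $x$ on the $p$-th block of length $s$ and
vanishes elsewhere.

For $s\ge2$ and $m<n$, the probability $\Pdev(\epsilon)$ need not decay with $t$
at all. Indeed, for the single user $x=(1,1,0,\dots,0)^T/\sqrt2$ every $D_ix$ is
a unimodular multiple of $x$. Hence
$S=1+\frac1m\sum_{b\in\mathcal{B}}\cos(2\pi b/n)$, which is a non-constant
random variable that does not depend on $t$. The appropriate center is the sum
of the measured energies of the users, as in \cite[Lemma~8]{WFG23}.

\begin{theorem}\label{thm:blocks}
In this block model, let $x$ be fixed with $|\supp(x)|\le k$ and
$|\supp(x_p)|\le k_s$ for all $p$. Then for every $\epsilon>0$:
\[
\Prob\Big(\Big|S-\sum_{p\in[u]}\|Ax_p\|^2\Big|>\epsilon\|x\|^2\Big)
\le\frac{2k_s+k/t}{\epsilon^2tm}.
\]
\end{theorem}

\begin{proof}
Let $v=\sum_p|\widehat{x_p}|^2$. Parseval gives $\av{v}=1$ and Cauchy--Schwarz
gives $v\le k_s$, so $\av{v^2}\le k_s$. Put $f_i=|\widehat{D_ix}|^2-v$ and
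$f=\sum_if_i$. The deviation to be bounded is
$\frac1{tm}\sum_{b\in\mathcal{B}}f(b)$, and \eqref{eq:sub} holds because
$\av{f}=0$. For $i>0$, \eqref{eq:data} with $c_p=\widehat{x_p}(b)$ gives
$\E f_i(b)=0$ and $\E f_i(b)^2\le2v(b)^2$. For the pilot,
$\av{f_0^2}\le\av{|\hat x|^4}+\av{v^2}\le k+k_s$. The mean squared deviation is
therefore at most
\[
\frac{k+k_s+2(t-1)k_s}{t^2m}\le\frac{2k_s+k/t}{tm},
\]
and Markov's inequality applies.
\end{proof}

For $s=k_s=1$ the center equals $\|x\|^2$, because the columns of $A$ have unit
norm, and we recover \eqref{eq:main}.

\section{Evaluations}

The condition $k\le(L-2)t$ of Theorem~\ref{thm:main} holds whenever $k\le400t$.
To see this, note that $L-2\ge32\log(2k^2)-1\ge\min\{k,400\}$. The last
inequality holds at $k=1$ and $k=400$, hence between them by concavity and
beyond them by monotonicity. As $k\le n$, this covers both the scaling $t=n$ in
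the analysis of \cite{WFG21} and the values $t=100$, $n\le2^{13}$ in its
simulations.

For a numerical comparison at that size, take $t=100$, $m=64$, $k_s=4$, $k_u=28$
and $\epsilon=1/4$. Then $L\approx458$, and the right-hand side of
\eqref{eq:WFG} exceeds one. Theorem~\ref{thm:main} gives $0.0078$, and
Theorem~\ref{thm:blocks} gives $0.0228$ for the block model with its modified
center.

A failure of \eqref{eq:WFG} can also be checked by hand. Take the comb of
Theorem~\ref{thm:lower} with $t=1$, $m=2^{14}$, $k=2m$, $\epsilon=1/2$ and any
multiple $n$ of $k$. Since $\E N=1/2$, we have $S=0$ with probability at least
$1/2$. The right-hand side of \eqref{eq:WFG} is below $1/4$.

\section{Conclusion}

For independent centered modulation of the entries, the rate $1/(tm)$ follows
from Parseval's identity and two second-moment computations. The logarithmic
numerator in \eqref{eq:WFG} is replaced by $2+k/t$, where the term $k/t$ comes
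from the unmodulated pilot and cannot be avoided for fixed channels. The same
argument covers block modulation once the energy is centered user by user.

\end{document}
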